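# A nearly optimal incremental primal-dual method for consensus optimization with few shuffles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a sum of $m$ smooth, strongly convex functions with condition number $\kappa$, held by the nodes of a network that are activated one at a time. On ill-conditioned problems, drawing a fresh random node in every iteration is known to save a factor of order $\sqrt m$ over deterministic selection. We show that almost none of this randomness is needed. We propose a primal-dual method, run by one coordinating node, that sweeps cyclically through the nodes and redraws its order only $O(\log(1/\epsilon))$ times. It reaches expected relative error $\epsilon$ after $O((m+\sqrt{m\kappa}\log m)\log(1/\epsilon))$ local gradient evaluations, within a factor $\log m$ of the optimal bound for independent sampling. For linear-span methods in high dimension and $\kappa\ge m$, we prove two converses. The number of shuffles needed for this bound cannot be reduced by more than a factor $O(\log^2m)$. Moreover, when node selection does not depend on the functions, $\Theta(\log(S/\epsilon))$ random bits are necessary and sufficient to beat the deterministic complexity by a factor $S$, for all large $S\le m^{1/2-\delta}$ with $\delta>0$ fixed.

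*Keywords:* Consensus optimization; primal-dual method; incremental gradient; node selection; shuffling; lower complexity bounds.

*Mathematics Subject Classification:* 90C06, 90C25, 90C60

## 1. Introduction

This paper concerns the consensus optimization problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F(x):=\sum_{i=1}^m f_i(x),\tag{1.1}$$

on a connected network with node set $V=\{1,\dots,m\}$, $m\ge2$, in which only node $i$ can evaluate $f_i$. Unless stated otherwise, $f_i$ is $L$-smooth and $\mu_i$-strongly convex, where $\mu_i\ge0$ and $\mu:=\frac1m\sum_i\mu_i>0$. Let $\kappa=L/\mu$ and let $x^*$ be the minimizer. We start at the origin, assume $\Delta_0:=F(0)-F(x^*)>0$, and use the relative error

$$\operatorname{err}(x):=\frac{m\mu\|x-x^*\|^2}{2\Delta_0}.\tag{1.2}$$

Since $\operatorname{err}(x)\le (F(x)-F(x^*))/\Delta_0\le\kappa\operatorname{err}(x)$, passing to objective values changes a target accuracy by at most a factor $\kappa$.

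An *activation* is one gradient evaluation at one node. An *order* is a bijection $\pi$ from the positions $1,\dots,m$ to $V$, and a *sweep* activates $\pi(1),\dots,\pi(m)$ in turn.

Chen, Chen and Ye [5] avoid network-wide exchanges by letting one randomly selected node communicate in each iteration, and they compare uniform and importance sampling as selection strategies. There is a strong reason to randomize. For large $\kappa$ and small $\epsilon$, deterministic methods need on the order of $m\sqrt\kappa\log(1/\epsilon)$ activations [23], whereas independent sampling achieves

$$O\big((m+\sqrt{m\kappa})\log(1/\epsilon)\big),\tag{1.3}$$

which is optimal [1, 10, 23]. Independent sampling, however, requires a new random choice at every step and gives no node a regular turn. A repeating timetable has neither drawback. We ask how close a selection strategy can be to a fixed timetable while keeping the gain of $\sqrt m$.

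Our starting point is the form of the $O(1/N)$ estimates for primal-dual consensus methods such as that of [5]. They involve the distance to an optimal Lagrange multiplier, which depends on how the consensus constraint is written. We replace the graph Laplacian by a constraint adapted to the order of the sweep.

Split the interval of positions $\{1,\dots,m\}$ into two consecutive parts whose sizes differ by at most one, and repeat until only singletons remain. Call the $m-1$ intervals that were split *blocks*. Each position lies in at most $\ell:=\lceil\log_2m\rceil$ blocks. For a block $B$ with left part $B'$ and right part $B''$, put

$$h_B(j):=\frac{\mathbf 1\{j\in B'\}}{|B'|}-\frac{\mathbf 1\{j\in B''\}}{|B''|},\qquad H_B(j):=\sum_{j'=1}^{j}h_B(j').\tag{1.4}$$

With a local copy $u_i\in\mathbb R^n$ for each node, (1.1) becomes

$$\min_{u_1,\dots,u_m}\sum_{i=1}^mf_i(u_i)\quad\text{subject to}\quad\sum_{j=1}^m h_B(j)\,u_{\pi(j)}=0\ \text{ for every block }B.\tag{1.5}$$

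This formulation has two useful properties. At any moment of a sweep, at most $\ell$ constraints are partly processed, which permits long steps. The optimal multipliers are signed sums of gradients, and a random order makes these sums small. We can therefore analyze any number of sweeps in one order deterministically, and use randomness only to bound the initial dual distance.

The paper makes two contributions.

First, we give a cyclic method that attains (1.3) up to a factor $\log m$ with only $\lceil\log_2(1/\epsilon)\rceil$ random orders, however large $\kappa$ is. For a fixed accuracy $\epsilon$, one shuffle suffices. To our knowledge, no earlier method that samples without replacement was known to improve on $m\sqrt\kappa\log(1/\epsilon)$ for general smooth strongly convex sums, even with a new shuffle in every sweep.

Second, we prove lower bounds for linear-span methods. With a single order, even one chosen with full knowledge of the functions, the bound (1.3) is unattainable at high accuracy. We also determine, up to a constant factor, how many random bits a function-independent selection rule needs to achieve any large speedup up to $m^{1/2-\delta}$.

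Section 2 discusses earlier work. Section 3 states the algorithm and the results. Section 4 contains the convergence analysis, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Related Work

Optimal synchronous methods for (1.1) on networks originate with [20]. Accelerated methods with random local activations include DADAO [17], and token methods are analyzed in [8]. The primal-dual method of [5] updates one randomly chosen dual block per iteration and converges at rate $O(1/N)$ on smooth convex problems. The method of [26] converges under a prescribed activation order.

The complexity (1.3) is attained by the randomized primal-dual gradient method of Lan and Zhou [10], up to the argument of the logarithm, and by Katyusha [1]. Catalyst [12] attains it up to logarithmic factors. These analyses use fresh samples throughout the run. Woodworth and Srebro [23] proved the deterministic and randomized lower bounds quoted above, for objective values in high dimension. Their separation shows that randomness is necessary, but not how much.

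Cyclic methods with gradient memory go back to [3], and $O(m\kappa\log(1/\epsilon))$ activations suffice by [16]. Variance reduction with reshuffling is studied in [9, 14, 25]. The worst-case bounds there do not improve on the accelerated full-gradient method. Shamir [21] obtained nearly linear complexity without replacement for regularized least squares, when $\kappa$ is at most about $m$. Cyclic and shuffled methods with data-dependent constants appear in [4, 22]. For shuffled gradient descent without variance reduction, the rates are polynomial in the number of sweeps; see [11, 15].

Several of our ingredients are borrowed.

- Evaluating gradients at running averages, as a form of dual proximal step, is from [10].
- The potential in Lemma 4.3 is a variant of an estimate sequence [18] with an optimistic prediction [19].
- The observation that a reused shuffle can be analyzed through the gradients at the optimum is in [15]. Partial sums of gradients also underlie [13], and an order-dependent norm is used in [9].
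- The vectors $h_B$ form a Haar basis. Dyadic and Haar representations of partial sums are standard in differential privacy [7, 24].
- Our hard instances are direct sums of Nesterov's chain [18], with links distributed among the nodes as in [2, 23].

The new step in the upper bound is to use the Haar basis as the consensus constraint of a cyclic primal-dual method.

## 3. Proposed Shuffled Incremental Primal-Dual Method

The method runs in $s$ phases. Each phase draws one order, makes an initial sweep to collect gradients, and then makes $K$ working sweeps in the same order. For each node it keeps a local copy $u_i$, the latest gradient $y_i$, and a centered initial gradient $v_i$. The vector $W_B$ accumulates the violation of constraint $B$ and acts as a scaled dual variable. Write

$$\bar u:=\frac1{m\mu}\sum_i\mu_iu_i,$$

and set

$$\eta=\sqrt{(\ell^2+2)Lm\mu},\qquad \tau=\frac{2L}{\eta},\qquad\beta=\frac{2\ell}{\eta}.\tag{3.1}$$

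**Algorithm 1. Shuffled incremental primal-dual method**

Set $u_i=0$ for all $i$. Repeat the following phase $s$ times, and return $\bar u$.

1. Draw an order $\pi$. In one sweep, compute $y_i=\nabla f_i(u_i)$ for all $i$. Set $x^0=\bar u$, $v_i=y_i-\frac1m\sum_{i'}y_{i'}$, $Y=0$, and $W_B=0$ for all blocks $B$.

2. For $k=1,\dots,K$ and $j=1,\dots,m$, let $i=\pi(j)$ and perform

$$x\leftarrow\frac{\eta x^0-Y-(y_i-v_i)-\beta^{-1}\sum_BH_B(j)W_B}{\eta-\beta^{-1}\sum_BH_B(j)H_B(j-1)},\tag{3.2}$$

$$u_i\leftarrow\frac{\tau u_i+x}{\tau+1},\qquad y_i\leftarrow\nabla f_i(u_i),\tag{3.3}$$

$$Y\leftarrow Y+y_i-v_i,\qquad W_B\leftarrow W_B+h_B(j)\,x\quad\text{for all }B.\tag{3.4}$$

3. Replace each $u_i$ by the average of its $K$ values computed in step 2.

Only blocks containing $j$ contribute to (3.2) and (3.4). An activation therefore costs one gradient and $O(\log m)$ vector operations. Any node can act as coordinator: it stores the $O(m)$ vectors above, sends $u_i$ to node $i$, and receives $\nabla f_i(u_i)$. If its average graph distance to the nodes is $D$, a sweep uses $2mD$ node-to-node messages.

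Call a random order *pairwise uniform* if, for all $j\ne j'$, the pair $(\pi(j),\pi(j'))$ is uniform over the ordered pairs of distinct nodes. A uniformly random order has this property.

**Theorem 3.1.** *Suppose that the orders of the $s$ phases are independent and pairwise uniform, and let*

$$\rho:=2\sqrt{(\ell^2+2)\kappa/m}.$$

*For all $K,s\ge1$, the final local copies in Algorithm 1 satisfy*

$$\mathbb E\Big[m\mu\|\bar u-x^*\|^2+\sum_i\mu_i\|u_i-\bar u\|^2\Big]\le2\Big(\frac\rho K\Big)^s\Delta_0,\tag{3.5}$$

$$\mathbb E[F(\bar u)-F(x^*)]\le\kappa\Big(\frac\rho K\Big)^s\Delta_0.\tag{3.6}$$

*In particular, let $0<\epsilon\le1/2$, $K=\lceil2\rho\rceil$ and $s=\lceil\log_2(1/\epsilon)\rceil$. Then $\mathbb E\operatorname{err}(\bar u)\le\epsilon$, and the number of activations is at most*

$$\Big(2m+4\sqrt{(\ell^2+2)m\kappa}\Big)\big\lceil\log_2(1/\epsilon)\big\rceil.\tag{3.7}$$

With $s=1$ and $K=\lceil\rho/\epsilon\rceil$, a single shuffle gives expected error $\epsilon$ after $O(m+\epsilon^{-1}\sqrt{m\kappa}\log m)$ activations.

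The first corollary gives a version with few random bits, a counterpart of importance sampling, and a bound for the smooth convex class considered in [5].

**Corollary 3.1.**

(a) *The bound (3.7) holds up to a constant factor for a variant that draws each order uniformly from a fixed list of fewer than $m^2$ orders.*

(b) *Suppose that $f_i$ is $L_i$-smooth with $L_i>0$, and let $\bar L=\frac1m\sum_iL_i$. Visiting node $i$ exactly $\lceil L_i/\bar L\rceil$ times per cycle gives (3.7), up to a constant factor, with $\kappa=\bar L/\mu$.*

(c) *Suppose that the $f_i$ are only convex and $L$-smooth, that $F$ has a minimizer $x^*$ with $\|x^*\|\le R$, and that $0<\epsilon\le LR^2/2$. Then $\frac1m\mathbb E[F(x)-F(x^*)]\le\epsilon$ is attained with $O(\log(LR^2/\epsilon))$ orders and*

$$O\Big(\big(m+\sqrt{mLR^2/\epsilon}\,\log m\big)\log(LR^2/\epsilon)\Big)$$

*activations.*

The usual random reshuffling scheme is covered at the price of one more logarithm.

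**Corollary 3.2.** *Suppose that every sweep must use a new, independent, uniformly random order. For $0<\epsilon\le1/2$, expected error $\epsilon$ is attained with $O\big((m+\sqrt{m\kappa}\log m)\log(2\kappa)\log(1/\epsilon)\big)$ activations.*

We turn to the converse results. A *span method* is one whose query points and output lie in the linear span of the vectors returned by earlier queries, beginning with $\{0\}$. Algorithm 1 is a span method. In the lower bounds we even allow the active node any finite number of gradient and proximal evaluations per activation. The dimension $n$ of the hard instances depends on the other parameters.

**Theorem 3.2.** *Let $\kappa>1$, let $s,P\ge1$ be integers, and let $\Lambda:=\ln\frac1{4\epsilon}\ge6s$. Suppose that*

$$mP\le\frac{\Lambda}{222}\sqrt{m(\kappa-1)\min\{m,\Lambda/s\}}.\tag{3.8}$$

*Then there are $L$-smooth, $\mu$-strongly convex quadratics $f_1,\dots,f_m$ with the following property. Every span method that makes $P$ sweeps and changes its order at most $s-1$ times returns a point with $\operatorname{err}(x)>\epsilon$. This holds for every choice of the orders and of the times at which they change.*

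For $\kappa\ge2$ and $6\le\Lambda\le m$, one order thus requires $\Omega(\sqrt{m\kappa}\,\Lambda^{3/2})$ activations. For $\kappa\ge m$, large $m$ and small $\epsilon$, attaining (3.7) requires $\Omega(\log(1/\epsilon)/\log^2m)$ orders, and attaining (1.3) requires $\Omega(\log(1/\epsilon))$.

The last theorem allows arbitrary selection sequences. A method has *$M$ seeds* if its whole sequence of active nodes is drawn from a list of $M$ sequences that is fixed independently of the functions and their dimension. A function-independent selection rule using $b$ random bits has at most $2^b$ seeds.

**Theorem 3.3.** *Let $\kappa\ge m$, $0<\epsilon\le1/256$ and $64\le S\le\sqrt m$. Consider span methods that guarantee $\mathbb E\operatorname{err}(x)\le\epsilon$ on all instances with parameters $m,L,\mu$, using at most*

$$T=\frac{m\sqrt\kappa}{S}\ln\frac1\epsilon$$

*activations.*

(a) *Every such method with $M$ seeds has $M\ge2^{-11}S/\sqrt\epsilon$.*

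(b) *For each $\delta\in(0,1/2)$ there are constants $S_0,C$, depending only on $\delta$, such that for $S_0\le S\le m^{1/2-\delta}$ there is such a method with at most $(S/\epsilon)^C$ equally likely seeds.*

*In the range of* (b), *the least possible value of $\log_2M$ is therefore $\Theta_\delta(\log(S/\epsilon))$.*

## 4. Convergence Analysis

We begin with the gap function. Let $y_i^*=\nabla f_i(x^*)$, so that $\sum_iy_i^*=0$.

**Definition 4.1.** For $u=(u_1,\dots,u_m)$, let

$$\Delta(u):=\sum_i\delta_i(u_i),\qquad\delta_i(x):=f_i(x)-f_i(x^*)-\langle y_i^*,x-x^*\rangle.$$

This is the Lagrangian gap of (1.5) at the optimal multiplier.

**Proposition 4.1.** *The function $\Delta$ is convex and nonnegative, and $\Delta(x,\dots,x)=F(x)-F(x^*)$. Moreover,*

$$m\mu\|\bar u-x^*\|^2+\sum_i\mu_i\|u_i-\bar u\|^2\le2\Delta(u),\tag{4.1}$$

$$\sum_i\|\nabla f_i(u_i)-y_i^*\|^2\le2L\Delta(u).\tag{4.2}$$

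*Proof.* The identity follows from $\sum_iy_i^*=0$. Each $\delta_i$ is $L$-smooth and $\mu_i$-strongly convex, with minimum value $0$ at $x^*$. Hence $\mu_i\|u_i-x^*\|^2\le2\delta_i(u_i)$ and $\|\nabla\delta_i(u_i)\|^2\le2L\delta_i(u_i)$. Sum over $i$, and note that the left side of (4.1) equals $\sum_i\mu_i\|u_i-x^*\|^2$. □

**Lemma 4.1.** *The vectors $h_B$ form an orthogonal basis of the zero-sum vectors in $\mathbb R^m$, and*

$$\sum_B\|h_B\|^{-2}\le m\ell/4.\tag{4.3}$$

*Also $H_B(0)=H_B(m)=0$, and for all $0\le j,j'\le m$,*

$$0\le\sum_BH_B(j)H_B(j')\le\ell.\tag{4.4}$$

*Proof.* Each $h_B$ has zero sum. Two distinct blocks are either disjoint, or one lies in a part of the other, where the vector of the larger block is constant. This gives orthogonality, and there are $m-1$ vectors. Next, $\|h_B\|^2=1/|B'|+1/|B''|\ge4/|B|$ and $\sum_B|B|\le m\ell$, which gives (4.3). Finally, $H_B(j)\in[0,1]$, and $H_B(j)=0$ unless $j\in B$. This gives (4.4). □

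In particular, the denominator in (3.2) is at least $\eta-\ell/\beta=\eta/2$.

Now fix one phase. Let $u^0$ be the tuple of local copies at its start, and $u^k$ the tuple after the $k$th working sweep. Number the working activations $t=1,\dots,Km$. At activation $t$, let $j_t$ be the position, $i_t=\pi(j_t)$ the node, $x^t$ the point in (3.2), and $y^t$ the new gradient in (3.3). Let $\xi^t$ be $y^t$ minus the previous gradient of the same node.

Put $d_i:=y_i^*-v_i$. These vectors sum to zero, so Lemma 4.1 gives

$$d_{\pi(j)}=\sum_Bh_B(j)z_B,\qquad z_B:=\frac1{\|h_B\|^2}\sum_{j}h_B(j)d_{\pi(j)}.\tag{4.5}$$

Up to sign, the $z_B$ are the optimal multipliers of (1.5) after $\langle v_i,\cdot\rangle$ is subtracted from each $f_i$.

The next two lemmas hold for every order. They bound the quantity

$$\mathcal R:=\sum_{t=1}^{Km}\langle y^t-y_{i_t}^*,\,x^t-x^*\rangle$$

from below and from above.

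**Lemma 4.2.** *We have*

$$\mathcal R\ge\sum_{k=1}^K\Delta(u^k)-\tau\Delta(u^0)+\frac1\eta\sum_t\|\xi^t\|^2.\tag{4.6}$$

*Proof.* Fix $t$ and $i=i_t$. Let $w$ and $w'$ be the values of $u_i$ before and after (3.3). Then

$$x^t=w'+\tau(w'-w),\qquad y^t-y_i^*=\nabla\delta_i(w'),\qquad\xi^t=\nabla\delta_i(w')-\nabla\delta_i(w).$$

Convexity gives $\langle\nabla\delta_i(w'),w'-x^*\rangle\ge\delta_i(w')$. The standard inequality for $L$-smooth convex functions [18, Theorem 2.1.5] gives

$$\langle\nabla\delta_i(w'),w'-w\rangle\ge\delta_i(w')-\delta_i(w)+\frac1{2L}\|\xi^t\|^2.$$

Since $\tau/(2L)=1/\eta$, it follows that

$$\langle y^t-y_i^*,x^t-x^*\rangle\ge\delta_i(w')+\tau\big(\delta_i(w')-\delta_i(w)\big)+\frac1\eta\|\xi^t\|^2.$$

Sum over $t$. The middle terms telescope to $\tau\Delta(u^K)-\tau\Delta(u^0)$, and $\Delta(u^K)\ge0$. □

**Lemma 4.3.** *We have*

$$\mathcal R\le\frac\eta2\|x^0-x^*\|^2+\frac\beta2\sum_B\|z_B\|^2+\frac1\eta\sum_t\|\xi^t\|^2.\tag{4.7}$$

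*Proof.* Write $g^t=y^t-v_{i_t}$, and let $Y^t,W_B^t$ be the stored values after activation $t$. Since $h_B$ has zero sum,

$$\sum_{r\le t}h_B(j_r)=H_B(j_t),\qquad\sum_{r<t}h_B(j_r)=H_B(j_t-1).$$

Define

$$C_B^t(x):=\sum_{r=1}^t h_B(j_r)(x^r-x),$$

$$\Psi_t(x):=\frac\eta2\|x-x^0\|^2-\sum_{r=1}^t\langle g^r,x^r-x\rangle-\frac1{2\beta}\sum_B\|C_B^t(x)\|^2.$$

For $t\ge1$, the quadratic $\Psi_t$ has Hessian $\big(\eta-\beta^{-1}\sum_BH_B(j_t)^2\big)I$. By (4.4), it is $(\eta/2)$-strongly convex.

The summands with $r=t$ vanish at $x=x^t$. Therefore

$$\Psi_t(x^t)=\Psi_{t-1}(x^t),\qquad C_B^t(x^t)=W_B^{t-1}-H_B(j_t-1)x^t.$$

Differentiating $\Psi_t$ and using the second identity gives

$$\nabla\Psi_t(x^t)=\eta(x^t-x^0)+Y^{t-1}+g^t+\frac1\beta\sum_BH_B(j_t)\big(W_B^{t-1}-H_B(j_t-1)x^t\big).$$

The update (3.2) says exactly that this expression vanishes when $g^t$ is replaced by $g^t-\xi^t$. Hence $\nabla\Psi_t(x^t)=\xi^t$. By strong convexity,

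$$\min\Psi_t\ge\Psi_t(x^t)-\frac1\eta\|\xi^t\|^2\ge\min\Psi_{t-1}-\frac1\eta\|\xi^t\|^2.$$

As $\min\Psi_0=0$, we obtain $\Psi_{Km}(x^*)\ge-\eta^{-1}\sum_t\|\xi^t\|^2$. With $C_B:=C_B^{Km}(x^*)$, this reads

$$\sum_t\langle g^t,x^t-x^*\rangle\le\frac\eta2\|x^0-x^*\|^2-\frac1{2\beta}\sum_B\|C_B\|^2+\frac1\eta\sum_t\|\xi^t\|^2.\tag{4.8}$$

By (4.5) and Young's inequality,

$$-\sum_t\langle d_{i_t},x^t-x^*\rangle=-\sum_B\langle z_B,C_B\rangle\le\frac\beta2\sum_B\|z_B\|^2+\frac1{2\beta}\sum_B\|C_B\|^2.\tag{4.9}$$

Add (4.8) and (4.9), and use $g^t-d_{i_t}=y^t-y_{i_t}^*$. □

Randomness enters only through the following estimate.

**Lemma 4.4.** *For fixed $u^0$ and a pairwise uniform order,*

$$\mathbb E\sum_B\|z_B\|^2\le\ell L\,\Delta(u^0).$$

*Proof.* The vectors $d_i$ do not depend on $\pi$. They are obtained by centering the vectors $y_i^*-\nabla f_i(u_i^0)$. Thus (4.2) gives $\Sigma:=\sum_i\|d_i\|^2\le2L\Delta(u^0)$. Pairwise uniformity and $\sum_id_i=0$ imply

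$$\mathbb E\|d_{\pi(j)}\|^2=\frac\Sigma m,\qquad\mathbb E\langle d_{\pi(j)},d_{\pi(j')}\rangle=-\frac{\Sigma}{m(m-1)}\quad(j\ne j').$$

Since $\sum_{j\ne j'}h_B(j)h_B(j')=-\|h_B\|^2$, we get

$$\mathbb E\|z_B\|^2=\frac{\Sigma}{(m-1)\|h_B\|^2}.$$

By (4.3), the sum over $B$ is at most $m\ell\Sigma/(4(m-1))\le\ell\Sigma/2$. □

**Proof of Theorem 3.1.** Let $u^+=\frac1K\sum_{k=1}^Ku^k$ be the output of a phase. The terms in $\xi^t$ cancel between (4.6) and (4.7). By convexity of $\Delta$,

$$K\Delta(u^+)\le\tau\Delta(u^0)+\frac\eta2\|x^0-x^*\|^2+\frac\beta2\sum_B\|z_B\|^2.$$

The order of this phase is independent of $u^0$. Using (4.1), Lemma 4.4 and (3.1),

$$K\,\mathbb E[\Delta(u^+)\mid u^0]\le\Big(\frac{2L}\eta+\frac\eta{m\mu}+\frac{\ell^2L}\eta\Big)\Delta(u^0)=\rho\,\Delta(u^0).$$

The initial gap is $\Delta_0$, so the expected gap after $s$ phases is at most $(\rho/K)^s\Delta_0$. Now (3.5) follows from (4.1), and (3.6) follows because $F$ is $mL$-smooth. The method uses $s(K+1)m$ activations, which gives (3.7). □

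To reduce the number of random bits, we use a *grouped version* of the algorithm. Let $p\le m$ be prime. Partition $V$ into $p$ groups, each of size at most $\lceil m/p\rceil\le2m/p$, and treat the sum over a group as one function. The objective $F$ and the total strong convexity $m\mu$ are unchanged, and $2\kappa$ is a valid condition number. Label the groups by residues modulo $p$, and use the orders

$$\pi(j)=aj+b\pmod p,$$

with $(a,b)$ uniform subject to $a\not\equiv0$. Each ordered pair of distinct values of $(\pi(j),\pi(j'))$ determines exactly one such $(a,b)$, so the order is pairwise uniform. There are $p(p-1)$ orders, a sweep still costs $m$ activations, and Theorem 3.1 holds with $\rho$ replaced by

$$\rho_p=2\sqrt{2(\ell_p^2+2)\kappa/p},\qquad\ell_p=\lceil\log_2p\rceil.\tag{4.10}$$

**Proof of Corollary 3.1.** For (a), use the grouped version with a prime $p\in[m/2,m]$, which exists by Bertrand's postulate.

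For (b), replace $f_i$ by $n_i=\lceil L_i/\bar L\rceil$ copies of $f_i/n_i$. There are at most $2m$ copies, each $\bar L$-smooth, and their total strong convexity is $m\mu$. Apply Theorem 3.1 to the copies.

For (c), add $\frac\mu2\|x\|^2$ to every $f_i$, with $\mu=\epsilon/R^2$. The new sum $F_\mu$ has $\kappa=1+LR^2/\epsilon$ and initial gap at most $mLR^2/2$. With $K=\lceil2\rho\rceil$ and $s=\lceil2\log_2\kappa\rceil$, (3.6) gives $\mathbb E[F_\mu(\bar u)-\min F_\mu]\le m\epsilon/2$. The claim follows from $F\le F_\mu$ and $\min F_\mu\le F(x^*)+m\epsilon/2$. □

**Proof of Corollary 3.2.** The result of the initial sweep of a phase does not depend on its order. So Algorithm 1 with $K=1$ can be run under reshuffling. Let $\kappa_0=m/(16(\ell^2+2))$. If $\kappa\le\kappa_0$, then $\rho\le1/2$ and Theorem 3.1 applies directly. If $\kappa_0<2$, then $m$ is bounded and the accelerated full-gradient method suffices.

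Otherwise we use an inexact accelerated proximal point iteration, as in [12]. Put $\lambda=2L/\kappa_0$. Let $\Phi(w)$ and $\mathcal P(w)$ be the minimum and the minimizer of $F+\frac{m\lambda}2\|\cdot-w\|^2$. This subproblem has condition number at most $1+\kappa_0/2\le\kappa_0$. By (3.5), $s$ phases with $K=1$, started at $w$, return $\mathcal P(w)+\zeta$ with

$$\mathbb E\|\zeta\|^2\le2^{-s}\kappa_0\|w-\mathcal P(w)\|^2\le2^{-s}\kappa_0\|w-x^*\|^2.\tag{4.11}$$

The Moreau envelope $\Phi$ is $m\lambda$-smooth and $m\lambda\alpha^2$-strongly convex, where $\alpha^2=\mu/(\lambda+\mu)$. Its gradient step of length $1/(m\lambda)$ is $\mathcal P$. We use the standard one-step estimate for Nesterov's method [6, Chapter 4]. For arbitrary $x,z$, the update

$$w=\frac{x+\alpha z}{1+\alpha},\qquad x^+=\mathcal P(w),\qquad z^+=x+\frac{x^+-x}{\alpha}$$

multiplies $\mathcal E:=\Phi(x)-\Phi(x^*)+\frac{m\lambda\alpha^2}2\|z-x^*\|^2$ by at most $1-\alpha$.

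The function $\sqrt{\Phi-\Phi(x^*)}$ is $\sqrt{m\lambda/2}$-Lipschitz. Adding $\zeta$ to $x^+$, and hence $\zeta/\alpha$ to $z^+$, therefore changes $\sqrt{\mathcal E^+}$ by at most $\sqrt{m\lambda}\,\|\zeta\|$. Also $\|w-x^*\|^2\le2\mathcal E/(m\lambda\alpha^2)$. Take $s=\lceil\log_2(32\kappa_0\alpha^{-4})\rceil=O(\log 2\kappa)$. Then (4.11) and Minkowski's inequality give

$$\big(\mathbb E[\mathcal E^+\mid x,z]\big)^{1/2}\le\big(\sqrt{1-\alpha}+\alpha/4\big)\sqrt{\mathcal E}\le(1-\alpha/4)\sqrt{\mathcal E}.$$

At $x=z=0$ we have $\mathcal E\le2\Delta_0$. Since $\lambda\ge\mu$, we always have $\operatorname{err}(x)\le2\mathcal E/\Delta_0$. Thus $O(\alpha^{-1}\log(1/\epsilon))$ outer steps suffice. Each costs $2sm$ activations, and $\alpha^{-1}=O(\sqrt{\kappa/m}\log m)$. □

**Proof of Theorem 3.3(b).** Let $\gamma=\delta/(1-2\delta)$, so that $S^{2+4\gamma}\le m$. Use the grouped version with a prime $p\in[S^{2+4\gamma}/2,\,S^{2+4\gamma}]$ and

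$$K=\Big\lfloor\frac{\sqrt\kappa}{2S}\Big\rfloor-1,\qquad s=\Big\lceil\frac{\ln(1/\epsilon)}{\gamma\ln S}\Big\rceil.$$

Since $\ell_p=O_\delta(\log S)$, we can choose $S_0$ so that $S^\gamma\ge16\sqrt{\ell_p^2+2}$ whenever $S\ge S_0$. Then (4.10) gives $\rho_p\le\sqrt\kappa/(4S^{1+\gamma})$. Moreover $\sqrt\kappa\ge S^{1+2\gamma}\ge8S$, so $K\ge\sqrt\kappa/(4S)$. Hence $(\rho_p/K)^s\le S^{-\gamma s}\le\epsilon$.

As $\gamma\ln S\ge1$, we have $s\le2\ln(1/\epsilon)$, and therefore $s(K+1)m\le T$. Finally,

$$\ln M\le2s\ln p\le(4+8\gamma)\big(\ln S+\gamma^{-1}\ln(1/\epsilon)\big).\qquad\square$$

## 5. Lower Complexity Bounds

Both lower bounds use many quadratic chains on disjoint sets of coordinates. Each link of a chain is held by $k$ nodes, and a span method can pass it only when one of those nodes is active. We arrange that every admissible selection sequence is slow on at least one chain.

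**Lemma 5.1.** *Let $\kappa>1$, $1\le k\le m$ and $J,N\ge1$. For $1\le c\le J$ and $1\le r\le N$, let $A_{c,r}\subseteq V$ have $k$ elements. There are $L$-smooth, $\mu$-strongly convex quadratics $f_i$ and subspaces $Z_{c,1}\subseteq\dots\subseteq Z_{c,N}$ such that:*

(a) *if $i\notin A_{c,r}$, the gradient and all proximal maps of $f_i$ send $Z_{c,r}$ into itself;*

(b) *for every $c$ and every $x\in Z_{c,N}$,*

$$\operatorname{err}(x)\ge\frac1{4J}\exp\Big(-4N\sqrt{\frac m{k(\kappa-1)}}\Big).\tag{5.1}$$

*Proof.* Let $a=(L-\mu)/4$. Define $q\in(0,1)$ and $b$ by

$$ka\frac{(1-q)^2}{q}=m\mu,\qquad b=\frac{m\mu}{1-q}.$$

Choose $N'\ge N$ with $q^{2(N'-N+1)}\le1/2$. Choose arbitrary $k$-element sets $A_{c,r}$ for $N<r\le N'+1$. Use coordinates $x_{c,r}$ with $1\le c\le J$ and $0\le r\le N'$, and put

$$\psi_{c,r}(x)=(x_{c,r-1}-x_{c,r})^2\quad(1\le r\le N'),\qquad\psi_{c,N'+1}(x)=(1-q)x_{c,N'}^2,$$

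$$f_i(x)=\frac\mu2\|x\|^2-\frac bm\sum_cx_{c,0}+\frac a2\sum_{(c,r):\,i\in A_{c,r}}\psi_{c,r}(x).$$

Since $0\le\sum_{c,r}\psi_{c,r}(x)\le4\|x\|^2$, each $f_i$ is $\mu$-strongly convex and $L$-smooth. Let

$$Z_{c,r}=\{x:\ x_{c,r'}=0\text{ for all }r'\ge r\}.$$

If $i\notin A_{c,r}$, then $f_i$ does not couple the coordinates $(c,r')$, $r'\ge r$, to the others, and it has no linear term in them. This proves (a).

Every $\psi_{c,r}$ occurs $k$ times in $F$. At the point $x_{c,r}=q^r$, the partial derivatives of $F$ are

$$m\mu-b+ka(1-q)\quad(r=0),\qquad q^r\big(m\mu-ka(1-q)^2/q\big)\quad(1\le r\le N').$$

Both vanish, so this point is $x^*$ and $\Delta_0=Jb/2$. For $x\in Z_{c,N}$,

$$\operatorname{err}(x)\ge\frac{m\mu}{Jb}\sum_{r=N}^{N'}q^{2r}\ge\frac{1-q}{J}\cdot\frac{q^{2N}}{2(1-q^2)}\ge\frac{q^{2N}}{4J}.$$

Writing $q=e^{-\theta}$, we have

$$\theta^2\le4\sinh^2(\theta/2)=\frac{(1-q)^2}q=\frac{4m}{k(\kappa-1)},$$

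which proves (b). □

Below, "the span" means the span of all vectors returned so far. By (a), if the span lies in $Z_{c,r}$, it stays there while no node of $A_{c,r}$ is activated.

**Proof of Theorem 3.2.** Set

$$k=\min\{\lfloor m/2\rfloor,\lfloor\Lambda/(6s)\rfloor\},\qquad s'=\min\{s,P\},\qquad w=\lceil P/s'\rceil,\qquad N=4s'w.$$

Then $k\ge1$, $k\ge\frac1{12}\min\{m,\Lambda/s\}$ and $N\le8P$.

Let $U=\{1,\dots,2k\}$. Take one chain for every tuple $c=(U_1,\dots,U_{2s'})$ of $k$-element subsets of $U$. Thus $J\le16^{ks}<e^{\Lambda/2}$. For $1\le j\le2s'$ and $w(j-1)<e\le wj$, define

$$A_{c,2e-1}=U\setminus U_j,\qquad A_{c,2e}=U_j.$$

Apply Lemma 5.1. The resulting instance does not depend on the method.

Consider any execution. Its sweeps form at most $s'$ runs, each with a constant order. Cut these runs into pieces of at most $w$ sweeps, using at most $P/w+s'\le2s'$ pieces. Let $U_j$ consist of the $k$ nodes of $U$ that come first in the order of piece $j$, and choose any unused $U_j$ arbitrarily. This specifies a chain $c$. Give the $r$th sweep of piece $j$ the label $e=w(j-1)+r$. The labels increase strictly and are at most $N/2$.

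We claim that after the sweep labeled $e$, the span lies in $Z_{c,2e}$. By induction it lies in $Z_{c,2e-1}$ when that sweep begins. Up to and including the activation of the last node of $U_j$, no node of $U\setminus U_j$ is active. So the span stays in $Z_{c,2e-1}\subseteq Z_{c,2e}$. In the rest of the sweep no node of $U_j$ is active, so the span stays in $Z_{c,2e}$. This proves the claim.

The output therefore lies in $Z_{c,N}$. By (3.8),

$$4N\sqrt{\frac m{k(\kappa-1)}}\le\frac{32\,mP}{\sqrt{mk(\kappa-1)}}\le\frac{32\sqrt{12}}{222}\,\Lambda<\frac\Lambda2.$$

Now (5.1) gives $\operatorname{err}(x)>\frac14e^{-\Lambda}=\epsilon$. □

**Proof of Theorem 3.3(a).** Let $\nu=\lfloor S/64\rfloor$, so that $S/128\le\nu\le m/2$. Divide the $M$ sequences into $J=\lceil M/\nu\rceil$ classes of at most $\nu$ sequences each. Divide time into windows of $w=\lfloor m/(2\nu)\rfloor\ge m/(4\nu)$ activations. The number of windows needed is

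$$N=\lceil T/w\rceil\le\frac{\sqrt\kappa}{16}\ln\frac1\epsilon+1.$$

During window $r$, the sequences of class $c$ together activate at most $m/2$ nodes. Choose $A_{c,r}$ to be a set of $k=\lceil m/2\rceil$ other nodes, and apply Lemma 5.1.

For any sequence in class $c$, induction on $r$ shows that the span lies in $Z_{c,r}$ at the end of window $r$. We have $\sqrt{m/(k(\kappa-1))}\le2/\sqrt\kappa$ and $\sqrt\kappa\ge64$. Hence, for every seed, (5.1) gives

$$\operatorname{err}(x)\ge\frac1{4J}\exp\Big(-\frac12\ln\frac1\epsilon-\frac8{\sqrt\kappa}\Big)\ge\frac{\sqrt\epsilon}{8J}.$$

The assumed guarantee forces $J\ge1/(8\sqrt\epsilon)\ge2$. Therefore

$$M>\nu(J-1)\ge\frac{\nu J}2\ge\frac{S}{2^{11}\sqrt\epsilon}.\qquad\square$$

## 6. Conclusion

The advantage of randomized node selection does not require a random choice in every iteration. With the consensus constraint written in a Haar basis, a cyclic primal-dual method comes within a factor $\log m$ of the optimal activation complexity while redrawing its order once per halving of the expected error. For span methods on ill-conditioned, high-dimensional problems, this number of orders is necessary up to a factor $O(\log^2m)$. Theorem 3.3 determines the required number of random bits up to a constant factor for large speedups up to $m^{1/2-\delta}$.

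Three questions remain open. We do not know whether the factor $\log m$ in (3.7) can be removed. For a single shuffle, our upper bound grows like $1/\epsilon$ while our lower bound grows like $\log^{3/2}(1/\epsilon)$. Finally, the method routes its queries through a coordinator, and we make no claim that its message count is optimal on networks of large diameter.
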